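# The Complexity of Choosing an Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital branching leaves the solver free to choose the orbit on which to branch. We prove that making this choice well is NP-hard, with an exponential gap. Among infeasible 0/1 programs with $N$ variables, it is NP-hard to distinguish two cases. In the first, orbital branching with LP bounds alone can finish in at most $2N+1$ nodes. In the second, every tree has at least $2^{N^\delta}$ leaves, for a fixed $\delta>0$, and pruning by symmetry saves nothing. The lower bound allows ideal pruning of a variable-branching tree by all global and local formulation symmetries, followed by branch-and-cut with arbitrary split disjunctions at the leaves. The reduction applies to every bounding method that is closed under substitution and branching and is provably weaker than extended resolution on an explicit family, including the Lasserre hierarchy. For LP bounds and color symmetry, we also obtain an exponential gap on the standard formulation of graph coloring.

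**Key words.** Integer programming – symmetry – branch-and-bound algorithms – proof complexity

## 1. Introduction

We consider integer programs of the form

$$\min_{v\in\{0,1\}^N}\{d^Tv \mid Av\ge b\}. \tag{P}$$

A *symmetry* of (P) is a permutation of the variables that preserves the objective and the set of rows. Orbital branching, due to Ostrowski, Linderoth, Rossi and Smriglio [23], picks an orbit of variables under the symmetries available at a node. One child fixes a single member of the orbit to one, and the other fixes all members to zero.

The method does not say which orbit to pick. Six rules are tested in [23], and their tree sizes differ by orders of magnitude. The best of them preserves as much symmetry as it can, and the authors close by calling for rules that weigh the change in symmetry against the change in bound. Ideally, an efficient rule would come close to the smallest orbital branching tree. Failing that, one might hope to make up for poor choices by more thorough symmetry handling or by stronger bounds.

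We show that, unless $\mathrm P=\mathrm{NP}$, neither hope can be met in the worst case by the standard techniques. From two CNF formulas $H$ and $\varphi$, where $H$ has a short extended resolution refutation, we build an infeasible program with the following properties (Theorem 1).

- If $\varphi$ is satisfiable, orbital branching can solve the program along a single path, with every right child LP-infeasible.
- If $\varphi$ is unsatisfiable, solving the program with the help of symmetry costs at least as much as solving $H$ without it.

The second statement holds for every bounding method with two simple closure properties. It grants the solver, at no charge, an ideal form of symmetry pruning that includes orbital branching, orbital fixing and isomorphism pruning [21]. Known lower bounds for $H$ then become NP-hardness results for choosing orbits, even in solvers with split cuts or with Lasserre bounds. Our model concerns symmetry handling through variable fixings. It does not cover static symmetry-breaking inequalities or branching on orbits of general disjunctions.

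Earlier hardness results for symmetry handling concern the recognition of orbit representatives. Finding lexicographic leaders is NP-hard [5], and efficient complete symmetry-breaking predicates would place graph isomorphism in coNP [1]. Our obstacle remains when all such computations are free. For branch-and-bound without symmetry, Gläser and Pfetsch [14] show that the smallest tree size is hard to approximate, and Cheng and Basu [9] study failures of local selection rules. A gap between polynomial and exponential size, however, cannot be NP-hard for variable branching unless NP has quasipolynomial algorithms (Section 5.3).

Reductions in which satisfiability of $\varphi$ decides whether a short proof exists were introduced by Atserias and Müller [3] for resolution and extended to cutting planes in [16]. Those lower bounds do not allow symmetry reasoning. Symmetry rules in proof systems are studied in [13,18,28]. Three ingredients of our construction have precedents. Buss and Thapen [8] use dummy variables to make a weak rule imitate extended resolution. Scheder and Tantow [25] encode gates so that complementing a wire permutes positions. Our encoding of $\varphi$ resembles the reduction to paths with forbidden pairs [12]. The main new ingredients are a device that makes symmetry useful only when $\varphi$ is satisfiable, and a lower bound argument that withstands ideal symmetry pruning.

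Section 2 defines the model. Section 3 gives the construction and the main theorem, which is proved in Section 4. Section 5 derives the consequences for branching rules, Section 6 treats graph coloring, and Section 7 concludes.

## 2. Preliminaries

**Nodes and symmetries.** A partial assignment, or *node*, is a pair $a=(F_1^a,F_0^a)$ listing the variables fixed to one and to zero. A 0/1 point *lies in* $a$ if it agrees with these fixings. The program $P|a$ is obtained by substituting the fixed values and deleting the rows that then hold on the whole unit cube. Its symmetry group is $\mathcal G(P|a)$, extended to act as the identity on fixed variables.

*Local* orbital branching uses the orbits of $\mathcal G(P|a)$. *Global* orbital branching uses those of the setwise stabilizer of $F_1^a$ in $\mathcal G(P)$. Both groups contain the group $\Gamma_a$ of symmetries of $P$ that leave every fixed variable in place.

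A *dive* is a sequence of distinct variables $v_1,\dots,v_q$ such that, with $a_j=(\{v_1,\dots,v_j\},\emptyset)$,

- for each $j\ge1$, the LP relaxation at $a_{j-1}$ is infeasible once the $\Gamma_{a_{j-1}}$-orbit of $v_j$ is fixed to zero;
- the LP relaxation at $a_q$ is infeasible.

Enlarging the orbits preserves these conditions. A dive therefore gives both a local and a global orbital branching tree with at most $2N+1$ nodes.

**Ideal symmetry pruning.** A *dichotomy tree* branches on one free variable at each inner node. The two children are ordered as left and right in either way. A *move* takes a 0/1 point $p$ to $\pi(p)$, where $\pi\in\mathcal G(P|a)$ for some partial assignment $a$ in which $p$ lies. Here $a$ need not belong to the tree.

A leaf $b$ is *redundant* if every 0/1 point in $b$ can be taken by a sequence of moves to a leaf left of $b$. Moves preserve feasibility and objective value, so all redundant leaves may be discarded.

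This covers the methods of [21,23]. Put the child with value one on the left, and let $c$ be $b$ or an ancestor of $b$. A point that is one on all of $F_1^c$ and somewhere on $F_0^c$ lies in a leaf left of $b$. We apply this observation three times.

- Orbital branching on $O$ with representative $v$ is a dichotomy on $v$, followed in its zero child by dichotomies on the rest of $O$. The one-children of these later dichotomies are redundant, since a move preserving the earlier ones puts a one at $v$.
- Orbital fixing of $v$ is a dichotomy whose one-child is redundant, since a move preserving the earlier ones carries $v$ to a variable fixed to zero.
- Isomorphism pruning discards a node when an image of its set of ones comes lexicographically earlier in the branching order. Such a node is redundant for the same reason.

**Bounding measures.** A *bounding measure* $\gamma$ assigns a number $\gamma(Q)\ge1$ to each system $Q$ of linear inequalities with no 0/1 solution, subject to two conditions.

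- **(B1)** Suppose $Q'$ arises from $Q$ by replacing each variable with $0$, $1$, some $x_i$ or some $1-x_i$, and deleting the rows that hold on the whole unit cube. Then $\gamma(Q')\le\gamma(Q)$.
- **(B2)** For each variable $v$, we have $\gamma(Q)\le\gamma(Q|v=0)+\gamma(Q|v=1)$.

We use three examples.

1. $\gamma_V(Q)$ is the least number of leaves in a dichotomy tree whose leaves are all LP-infeasible.
2. $\gamma_S(Q)$ is the same quantity when every split disjunction $\alpha^Tv\le\beta\ \vee\ \alpha^Tv\ge\beta+1$ with integer data may be used.
3. $\gamma_L(Q)=2^t$, where $t$ is the first level at which the Lasserre relaxation [20] is empty.

Condition (B1) holds because trees and sum-of-squares certificates can be pulled back along the substitution. Condition (B2) is immediate for trees. For $\gamma_L$, suppose the restrictions $v=0$ and $v=1$ are refuted at levels $t$ and $t'$, with $t\ge t'$, say. A solution at level $\max(t,t'+1)$ either has $v=0$ or can be conditioned on $v=1$ at the loss of one level. Both are impossible, and $2^{\max(t,t'+1)}\le2^t+2^{t'}$.

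The measure $\gamma_S$ also accounts for cutting planes. To add a rational split cut, scale it to $\alpha^Tv\ge\beta$ with integer data and branch on it. The child $\alpha^Tv\le\beta-1$ is closed by the split that produced the cut. Hence a refutation with $q$ split or Chvátal–Gomory cuts gives $\gamma_S\le2q+1$.

For an infeasible program $P$, the *cost* of a dichotomy tree is the sum of $\gamma(P|b)$ over its non-redundant leaves $b$. Redundant leaves and inner nodes are free. We write $\gamma^{\rm sym}(P)$ for the least cost of a tree. The one-node tree shows that $\gamma^{\rm sym}(P)\le\gamma(P)$.

**Extended resolution.** We identify a CNF formula $H$ with its usual system of clause inequalities. An *extended resolution refutation* of $H$ first introduces new variables by definitions $z\leftrightarrow(\ell\vee\ell')$, where $\ell,\ell'$ are literals of earlier variables. Each definition contributes the clauses

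$$\neg z\vee\ell\vee\ell',\qquad z\vee\neg\ell,\qquad z\vee\neg\ell'.$$

The refutation then derives the empty clause by inferring $C\vee D$ from $C\vee y$ and $D\vee\neg y$. Its *length* is the total number of literal occurrences in the defining and derived clauses.

## 3. Locked Programs

The program has two parts besides $H$. The first is a *workspace*, whose symmetries let orbital branching make the definitions of an extended resolution refutation. The second is a family of *locks*, one for each variable of $H$. Opening a lock copies its variable into the workspace. Symmetry alone opens the locks exactly when $\varphi$ is satisfiable.

### 3.1. Locked Programs: Description

Let $H$ be a CNF formula in $x_1,\dots,x_n$, and let $s\ge n+3$. Let $\varphi$ be a CNF formula with $m\ge1$ nonempty clauses, in which every variable occurs at most three times. Satisfiability of such formulas is NP-complete [26].

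An *occurrence* of $\varphi$ is a pair consisting of a clause and one of its literals. Two occurrences *conflict* if their literals are complementary. Thus $\varphi$ is satisfiable if and only if one occurrence can be chosen from each clause with no two in conflict.

We first describe a set of *bits*, from which the variables of the program will be derived. It contains $x_1,\dots,x_n$ and the workspace bits $z_1,\dots,z_s$. For each $i\le n$, lock $i$ has the following bits, on which we suppress the index $i$:

- a chain $t_0,\dots,t_m$, where $t_0=z_i$, $t_m=x_i$, and the other bits are new;
- a bit $r_o$ for each occurrence $o$;
- two *masks* $c_{oo'},c_{o'o}$ and one *tag* $u_{oo'}=u_{o'o}$ for each conflicting pair $\{o,o'\}$.

The *lock equations*, taken modulo 2, are

$$t_{j-1}+t_j+r_o+\sum_{o'\text{ in conflict with }o}c_{oo'}=0\qquad\text{for each occurrence $o$ of clause $j$,}\tag{1}$$

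$$c_{oo'}+c_{o'o}+u_{oo'}=0\qquad\text{for each conflicting pair.}\tag{2}$$

Each equation has at most five bits. The *key* $K_o$ consists of $r_o$ and the masks $c_{oo'}$ appearing in (1).

The program $P=P(H,\varphi,s)$ has a variable $[f]$ for each Boolean function $f$ of $z$ that depends on at most three coordinates. It also has variables $[\beta]$ and $[\neg\beta]$ for every bit $\beta$ outside the workspace. The *covering row* of a set $C$ of these functions is $\sum_{f\in C}[f]\ge1$. The rows of $P$ are:

- **(R1)** $[f]+[\neg f]=1$ for every variable $[f]$;
- **(R2)** the covering row of every set of at most four functions of the same three workspace bits whose disjunction is identically true;
- **(R3)** for every lock equation and every assignment to its bits that violates it, the covering row of the clause excluding that assignment;
- **(R4)** the covering rows of the clauses of $H$.

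In the objective, the variables $[\beta]$ and $[\neg\beta]$, for $\beta$ an $x$-bit or a tag, receive pairwise distinct positive coefficients. All other coefficients are zero. The construction takes time polynomial in $s$ and the sizes of $H$ and $\varphi$.

A *state* is an assignment to the bits that satisfies all lock equations. The 0/1 solutions of (R1)–(R3) correspond exactly to the states. Indeed, if $f(z)=1$, then (R2) contains a row consisting of $f$ and at most three literals false at $z$, which forces $[f]=1$. We identify states with these solutions.

The *type* of a state is the vector of its $x$-bits and tags. Let $\Xi$ be the set of all 0/1 vectors indexed by these bits. Every $\xi\in\Xi$ is the type of a state: choose the workspace and the remaining chain bits freely, solve (2) for the masks, and solve (1) for the $r_o$. In particular, $P$ is feasible if and only if $H$ is satisfiable.

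**Theorem 1.** *Let $H$ be unsatisfiable and let $P=P(H,\varphi,s)$.*

*(i) If $\varphi$ is satisfiable and $H$ has an extended resolution refutation of length at most $(s-n)/2$, then $P$ has a dive.*

*(ii) If $\varphi$ is unsatisfiable, then $\gamma^{\rm sym}(P)\ge\gamma(H)$ for every bounding measure $\gamma$.*

For $\gamma_V$, $\gamma_S$ and $\gamma_L$, a refutation of $H$ is also one of $P$, so $\gamma(P)\le\gamma(H)$. In case (ii) we then have $\gamma^{\rm sym}(P)=\gamma(P)$: symmetry saves nothing at all.

### 3.2. Locked Programs: An Illustrative Example

*Example 1.* For $\varphi=(y)\wedge(y)$ there are no conflicts, and lock $i$ reads

$$z_i+t_1+r=0,\qquad t_1+x_i+r'=0.$$

Complementing $t_1,r,r'$ induces a symmetry, so orbital branching may set $r'=0$. Complementing $z_i,r$ is still a symmetry afterwards, so it may also set $r=0$. Now $z_i=x_i$, and both right children violate (R1).

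For $\varphi=(y)\wedge(\neg y)$ the lock reads

$$z_i+t_1+r+c=0,\qquad t_1+x_i+r'+c'=0,\qquad c+c'+u=0.$$

The same steps give only $z_i=x_i+u$. The objective prevents any symmetry from changing $u$, so removing $u$ requires a branching in which both children survive. This is as expensive as branching on $x_i$ itself.

## 4. Analysis of Locked Programs

A *flip* is a set of bits that meets every lock equation in an even number of bits. Complementing the bits of a flip permutes the states.

**Lemma 1.** *(a) A flip containing no $x$-bit and no tag induces a symmetry of $P$. (b) Every move takes a state to a state of the same type.*

**Proof.** (a) Send $[f]$ to the variable of the function obtained from $f$ by complementing the bits of the flip. This preserves the families (R1) and (R2). It preserves (R3), because it permutes the violating assignments of each equation. It leaves in place all variables that occur in (R4) or have nonzero cost.

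(b) Let the state $p$ lie in $a$, and let $\pi\in\mathcal G(P|a)$. The variables of $x$-bits and tags have unique costs, so $\pi$ leaves them in place. Consequently $\pi$ fixes each row of $P|a$ that comes from (R4). Since $\pi$ permutes all rows of $P|a$, it maps the set of rows coming from (R1)–(R3) onto itself. Hence $\pi(p)$ is a state, and its type is that of $p$. □

### 4.1. The Satisfiable Case

We repeatedly use the following step. Suppose a flip as in Lemma 1(a) exchanges $[f]$ and $[\neg f]$ and leaves every fixed variable in place. Then the orbit of $[f]$ contains $[\neg f]$, so fixing it to zero violates (R1). We may therefore append $[f]$ to the dive.

**Proof of Theorem 1(i).** The dive has three phases.

*Phase 1: opening the locks.* Choose an occurrence $o_j$ from each clause $j$ of $\varphi$, with no two in conflict. In each lock, first set every mask $c_{o_jo'}$ to zero, using the flip

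$$\{c_{o_jo'},\ c_{o'o_j},\ r_{o_j},\ r_{o'}\}.$$

This flip contains no fixed bit, because $o'$ is not a chosen occurrence and no $r$-bit of this lock has been fixed yet.

Then, for $j=m,m-1,\dots,1$, set $r_{o_j}$ to zero using the flip

$$\{t_{j-1}\}\cup\{r_o\mid o\text{ is an occurrence of clause $j$ or clause $j-1$}\},$$

where clause $0$ has no occurrences. The $r$-bits fixed earlier in this lock belong to clauses after $j$, so they are untouched.

Every key $K_{o_j}$ is now zero. Among the rows (R3) for $o_j$, two reduce to

$$[t_{j-1}]+[\neg t_j]\ge1,\qquad[\neg t_{j-1}]+[t_j]\ge1.$$

With (R1), the LP relaxation implies $[t_{j-1}]=[t_j]$ for all $j$. Hence it implies $[z_i]=[x_i]$ for all $i\le n$.

*Phase 2: making the definitions.* Rename each $x_i$ as $z_i$ in the refutation. For every nonempty derived clause $C$, add a chain of definitions whose last variable $\lambda_C$ is the disjunction of $C$. For a unit clause, let $\lambda_C$ be its literal. The total number of definitions is at most twice the length of the refutation. We can therefore name the defined variables $z_{n+1},z_{n+2},\dots$ in order.

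For a definition $z_k\leftrightarrow(\ell\vee\ell')$, let $g_k$ be the function that is true when the definition holds. It depends on $z_k$ and at most two earlier bits. The flip $\{z_k\}$ exchanges $[g_k]$ and $[\neg g_k]$. It leaves in place the variables fixed in Phase 1 and every $[g_{k'}]$ with $k'<k$. We append the variables $[g_k]$ in increasing order of $k$.

If $D$ is a defining clause of $z_k$, then $D\cup\{\neg g_k\}$ gives a row of (R2). Since $[\neg g_k]=0$, the LP now implies the covering row of $D$. Applying this along the chain for $C$ gives

$$\max_{\ell\in C}\,[\ell]\ \le\ [\lambda_C]\ \le\ \sum_{\ell\in C}[\ell].\tag{3}$$

*Phase 3: following the refutation.* The LP implies the covering rows of all defining clauses and of the renamed clauses of $H$. We go through the derived clauses in order and arrange that their covering rows are implied as well.

Let $C$ be a nonempty clause obtained by resolving on $y$. If $[\lambda_C]=0$, then (3) makes every literal of $C$ zero. The rows of the two premises then force $[y]\ge1$ and $[\neg y]\ge1$, contradicting (R1). Thus fixing the orbit of $[\lambda_C]$ to zero is infeasible. We append $[\lambda_C]$ unless it is already fixed to one, and (3) yields the covering row of $C$.

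When we reach the empty clause, its two premises make the LP infeasible. This completes the dive. □

### 4.2. The Unsatisfiable Case

Call a bit $\beta$ *fixed* at node $a$ if $[\beta]$ or $[\neg\beta]$ is fixed there. Lock $i$ is *loose* at $a$ if there is a flip within its bits that contains $x_i$, does not contain $z_i$, and contains no fixed bit. We call such a flip a *witness*. A lock that is not loose is *tight*, and $T(a)$ denotes the set of tight locks.

A witness changes $x_i$ while leaving the workspace and all fixed variables unchanged. For $T\subseteq\{1,\dots,n\}$ and $\xi\in\Xi$, put

$$h_T(\xi)=\gamma\big(H\mid x_i=\xi(x_i)\text{ for }i\in T\big).$$

The next lemma says that a node has made progress on $H$ only in its tight locks.

**Lemma 2.** *If a state of type $\xi$ lies in $a$, then $\gamma(P|a)\ge h_{T(a)}(\xi)$.*

**Proof.** Let $p$ be the state, and choose a witness $w_i$ for each loose lock $i$. These sets are disjoint. For $\beta\in w_i$, replace $[\beta]$ by whichever of $x_i$ and $1-x_i$ equals $p(\beta)$ when $x_i=p(x_i)$, and replace $[\neg\beta]$ by the other. Replace all remaining free variables by their values at $p$.

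For every choice of the $x_i$ with $i\notin T(a)$, the resulting point is obtained from $p$ by applying some of the witnesses. It is therefore a state. Each row of (R1)–(R3) involves bits from at most one witness, so it becomes a constraint in at most one variable that holds at both $0$ and $1$. Such a row is deleted. The rows (R4) become those of $H$ with the tight variables fixed according to $\xi$. Now apply (B1). □

When $\varphi$ is unsatisfiable, each tight lock excludes half of the types.

**Lemma 3.** *Suppose $\varphi$ is unsatisfiable and lock $i$ is tight at $a$. Then $x_i$, or some tag of lock $i$, is constant on the states in $a$.*

**Proof.** Suppose not. Then no tag of the lock is fixed, and by (2), no two masks $c_{oo'},c_{o'o}$ are both fixed.

Call a clause of $\varphi$ *rigid* if it has an occurrence whose whole key is fixed. Two occurrences with fixed keys cannot conflict. If all clauses were rigid, $\varphi$ would thus be satisfiable. Let $j$ be the last clause that is not rigid.

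For $j'>j$, equation (1) shows that $t_{j'-1}+t_{j'}$ is constant on the states in $a$. If one of $t_j,\dots,t_m$ were fixed, then $x_i=t_m$ would be constant. So none of them is fixed.

Let $w$ consist of $t_j,\dots,t_m$ and one unfixed bit of $K_o$ for each occurrence $o$ of clause $j$. This set meets every equation (1) evenly. Add to $w$ the tag of each equation (2) that it meets oddly. The result is a flip with no fixed bit that contains $x_i$. It avoids $z_i=t_0$ because $j\ge1$. Hence the lock is loose, a contradiction. □

It remains to combine these facts over a whole tree. We follow the leftmost state of each type, which no symmetry argument can discard.

**Proof of Theorem 1(ii).** Fix a dichotomy tree. Assign each type $\xi$ to the leftmost leaf containing a state of type $\xi$. Let $L(a)$ be the set of types assigned to leaves in the subtree of $a$. At the root, $L(a)=\Xi$, and the sets of two children partition that of their parent. Define

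$$\Phi(a)=\frac{2^{|T(a)|}}{|\Xi|}\sum_{\xi\in L(a)}h_{T(a)}(\xi).$$

*The root.* Every lock is loose at the root, with a witness consisting of $x_i$ and the bits $r_o$ of clause $m$. Hence $\Phi(\text{root})=\gamma(H)$.

*The leaves.* Let $b$ be a leaf. If $L(b)$ is empty, then $\Phi(b)=0$. Otherwise, take a state in $b$ whose type belongs to $L(b)$. By Lemma 1(b), no sequence of moves takes this state to a leaf left of $b$. So $b$ is not redundant.

By Lemma 3, each tight lock makes one coordinate constant on $L(b)$, and different locks give different coordinates. Thus $|L(b)|\le2^{-|T(b)|}|\Xi|$. Lemma 2 now yields

$$\Phi(b)\le\gamma(P|b).\tag{4}$$

*The inner nodes.* Let $a$ have children $a'$ and $a''$. We claim that

$$\Phi(a)\le\Phi(a')+\Phi(a'').\tag{5}$$

Tightness depends only on which bits are fixed, so both children have the same set $T'$ of tight locks. The branching variable fixes a bit of at most one lock. Writing $T=T(a)$, we therefore have $T'=T$, or $T'=T\cup\{i\}$ for some $i\notin T$. In the first case, (5) holds with equality.

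In the second case, let $w$ be a witness for lock $i$ at $a$. Applying $w$ induces an involution $\xi\mapsto\xi^w$ on types, which changes $x_i$ and no other $x$-bit. It maps the states of type $\xi$ bijectively onto those of type $\xi^w$, and it changes no variable fixed at $a$.

A type belongs to $L(a)$ exactly when some state of that type lies in $a$ and none leaves the path from the root to $a$ toward the left. Both conditions refer only to the values of variables fixed at $a$. It follows that $\xi\mapsto\xi^w$ maps $L(a)$ onto itself. By (B2),

$$h_T(\xi)\le h_{T'}(\xi)+h_{T'}(\xi^w).$$

Summing over $L(a)$ gives

$$\sum_{\xi\in L(a)}h_T(\xi)\le2\sum_{\xi\in L(a)}h_{T'}(\xi).$$

Since $|T'|=|T|+1$, this is (5).

Applying (5) throughout the tree and then (4) shows that $\gamma(H)$ is at most the cost of the tree. □

## 5. Consequences for Branching Rules

### 5.1. NP-Hardness

We use two known families of unsatisfiable CNF formulas. Both can be constructed in polynomial time.

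- The *clique–coloring formulas* assert that a graph has both a $k$-clique and a $(k-1)$-coloring. They reduce to the pigeonhole principle and so have extended resolution refutations of polynomial length [10]. For suitable $k$, the formulas on $n$ variables satisfy $\gamma_V\ge\gamma_S\ge2^{n^{\Omega(1)}}$. This follows from the interpolation theorem of Gläser and Pfetsch [15] and Pudlák's bound for monotone real circuits [24].
- The *Tseitin formulas* on bounded-degree expanders have extended resolution refutations of polynomial length [27]. They require Lasserre level $\Omega(n)$ [17], so $\gamma_L\ge2^{\Omega(n)}$.

**Theorem 2.** *For each $\gamma\in\{\gamma_V,\gamma_S,\gamma_L\}$ there is a $\delta>0$ such that, among infeasible programs $P$ with $N$ variables, it is NP-hard to distinguish the following cases:*

*(a) $P$ has a dive, and hence an orbital branching tree with at most $2N+1$ nodes;*

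*(b) $\gamma^{\rm sym}(P)=\gamma(P)\ge2^{N^\delta}$.*

**Proof.** Given $\varphi$, take $H$ from the appropriate family, with $n$ at least the size of $\varphi$ and polynomial in it. Take $s$ polynomial in $n$ and large enough for Theorem 1(i). Then $N$ is polynomial in $n$, so $\gamma(H)\ge2^{N^\delta}$ for a fixed $\delta>0$ and all large $n$. Theorem 1 and the remark after it give (a) when $\varphi$ is satisfiable and (b) otherwise. □

Call an algorithm a *$\gamma$-solver* if, whenever it declares a program $P$ infeasible after $t$ steps, $P$ is infeasible and $\gamma^{\rm sym}(P)\le t^{O(1)}$. Consider an LP-based algorithm that combines variable branching, orbital branching, orbital fixing, isomorphism pruning and split cuts. It is a $\gamma_S$-solver however it makes its choices, since each leaf can be charged for all the cuts it uses.

**Theorem 3.** *Let $\gamma$ be a bounding measure. Suppose there are CNF formulas $H_k$, constructible in time $k^{O(1)}$, with extended resolution refutations of length $k^{O(1)}$ and with $\gamma(H_k)=k^{\omega(1)}$. Unless $\mathrm P=\mathrm{NP}$, no $\gamma$-solver solves in polynomial time all programs that have a dive.*

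**Proof.** Given $\varphi$ of size $k$, run the solver on $P(H_k,\varphi,s)$ for its promised polynomial number of steps, with $s$ as in Theorem 1(i). If $\varphi$ is satisfiable, the solver declares infeasibility. If $\varphi$ is unsatisfiable and $k$ is large, it cannot do so, because this would give $\gamma(H_k)\le\gamma^{\rm sym}(P)\le k^{O(1)}$. This decides satisfiability. □

In particular, no such solver runs in time polynomial in the input size and the size of the smallest orbital branching tree.

For the three measures of Theorem 2, even a running time of $2^{M^{o(1)}}$ on programs of encoding length $M$ with a dive would decide satisfiability in time $2^{k^{o(1)}}$. This version leaves room to compute symmetry groups at every node, which takes quasipolynomial time [4]. It thus applies to all six rules of [23].

### 5.2. Arbitrary Algorithms

Theorem 3 requires a lower bound for $\gamma$. Under a cryptographic assumption, no restriction on the algorithm is needed.

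**Corollary 1.** *Unless Blum integers can be factored by polynomial-size circuits, no polynomial-time algorithm accepts every program that has a dive and rejects every feasible program.*

**Proof.** Suppose such an algorithm exists. Let $A(x,y)\wedge B(y,y')$ be a CNF formula with a given extended resolution refutation, where $A$ and $B$ share only the variables $y$. For a value $\bar y$, run the algorithm on $P(A(\cdot,\bar y),\varphi,s)$. Here $\varphi$ is a single clause, and $s$ is a sufficiently large polynomial in the size of the formula and the refutation.

If $A(\cdot,\bar y)$ is satisfiable, the program is feasible. If $B(\bar y,\cdot)$ is satisfiable, substituting a satisfying assignment into the refutation gives one of $A(\cdot,\bar y)$ of polynomially related length. The program then has a dive.

The two cases are therefore separated by polynomial-size circuits; that is, extended resolution has feasible interpolation. Bonet, Pitassi and Raz [7], building on [19], show that this yields polynomial-size circuits for factoring Blum integers. □

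### 5.3. Comparison to Variable Branching

If a program has a variable-branching tree with $S$ LP-infeasible leaves, then some refuting tree can be found with $N^{O(\log S)}$ LP solves. The recursive search that Beame and Pitassi [6] give for tree-like resolution applies unchanged. It relies on the fact that fixing a variable never enlarges the smallest tree.

This fact fails badly for orbital branching. Take a program as in Theorem 1(i), and set $z_1,\dots,z_n$ to zero. Each of these fixings is an orbital branching step with an infeasible right child, using the flip consisting of $z_i$ and the bits $r_o$ of the first clause.

At the resulting node $a$, every type still occurs and every lock is loose. Below $a$, the conclusion of Lemma 3 holds for every $\varphi$. Indeed, if two states in a node disagree on $x_i$, the bits of lock $i$ on which they differ form a witness. The proof of Theorem 1(ii) therefore gives $\gamma^{\rm sym}(P|a)\ge\gamma(H)$.

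So $n$ branchings that require no backtracking can turn a linear-size problem into an exponential one. This is an unconditional counterpart to the observation in [23] that using up symmetry early can be costly.

## 6. Graph Coloring

For LP bounds, the hardness already appears in a standard model. Given a graph $G=(V,E)$ and an integer $k$, consider the 0/1 system

$$\sum_{c=1}^k x_{vc}=1\quad(v\in V),\qquad x_{uc}+x_{vc}\le1\quad(\{u,v\}\in E,\ 1\le c\le k).\tag{6}$$

In this section, moves are restricted to permutations of the colors, and the one-child is always on the left. Fixing the colors of a clique is a familiar device (see, e.g., [22]). We show that a large clique is also necessary for a small tree. Let $\omega$ be the clique number of $G$.

**Theorem 4.** *Suppose $G$ is not $k$-colorable. If $\omega>k$, then (6) has a dive of length $k$. In general, every dichotomy tree whose leaves are redundant or LP-infeasible has at least $2^{k-1-\omega}$ non-redundant leaves. It is NP-hard to distinguish instances with a dive of length $k$ from instances requiring $2^{\Omega(|V|)}$ such leaves.*

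**Proof.** Given a clique $v_1,\dots,v_{k+1}$, fix $x_{v_jj}=1$ for $j=1,\dots,k$. At step $j$, the orbit contains $x_{v_jc}$ for all $c\ge j$, and the edge rows exclude the earlier colors. The right child is thus infeasible. At the end, no color remains for $v_{k+1}$.

For the lower bound, we walk down the tree while building a proper partial coloring $\chi$ whose classes have at most two vertices. A color $c$ is *open* for an uncolored vertex $v$ if $x_{vc}$ is free and the class of $c$ is a single vertex not adjacent to $v$. At a branching on $x_{vc}$ we proceed as follows.

1. If $v$ is colored, follow $\chi$.
2. If $v$ is uncolored and $c$ is used but not open, take value zero.
3. If $c$ is open for $v$, either take value one and give $v$ color $c$, or take value zero.
4. If $v$ is uncolored, $c$ is unused and no color is open for $v$, take value one and give $v$ color $c$.
5. If $v$ is uncolored, $c$ is unused and some $c'$ is open for $v$, either take value one and give $v$ color $c$, or take value zero and give $v$ color $c'$.

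Cases 3 and 5 are *choices for $v$*. At a choice we enter a child with no more non-redundant leaves than its sibling. Let $q$ be the number of choices.

Three properties hold throughout. The first vertex of each color has the corresponding variable fixed to one. Fixings at colored vertices agree with $\chi$. Fixings at uncolored vertices are zeros at used colors. In particular, the incidence vector $p$ of the final coloring $\chi$ lies in the leaf reached.

This leaf is not redundant. Suppose a color permutation takes $p$ to a point that leaves our path to the left, at a branching on $x_{vc}$. The point agrees with all earlier fixings, so the permutation fixes every color used before that branching. We took value zero there, so either $c$ was already used or $p$ gives $v$ an already used color other than $c$. In both cases the permuted point has $x_{vc}=0$, a contradiction. It follows that the tree has at least $2^q$ non-redundant leaves.

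The leaf must therefore be LP-infeasible. If two colors were unused, giving each uncolored vertex the value $1/2$ on both would extend $p$ to an LP solution. So at least $k-1$ colors are used.

At most $q$ classes contain a vertex for which a choice was made. The other classes are single vertices, colored in case 4, and we claim that they form a clique. Suppose two of them, $u$ and $v$, are not adjacent, with $u$ colored first. When $v$ was colored, $\chi(u)$ was not open for it, so $x_{v\chi(u)}$ had already been fixed to zero. At the time of that fixing, $\chi(u)$ was used and hence open for $v$. The fixing was thus a choice for $v$, a contradiction. We conclude that $k-1\le q+\omega$.

Finally, by [2,11] there is an $\alpha>0$ for which it is NP-hard to distinguish $\omega>k$ from $\omega\le k/2$, with $\alpha|V|\le k\le|V|$. Add as a new component the join of $r=\lfloor k/3\rfloor+1$ five-cycles. It has chromatic number $3r>k$ and clique number $2r\le2k/3+2$. The enlarged graph has $O(k)$ vertices and is never $k$-colorable. In the second case, the lower bound is at least $2^{k/3-3}$. □

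## 7. Conclusions

The freedom to choose an orbit can make the difference between a tree of linear size and a tree on which symmetry saves nothing, and recognizing whether a good choice exists is NP-hard. Local symmetry, isomorphism pruning, split cuts and Lasserre bounds do not remove this difficulty within the model of Section 2. Guarantees for branching rules will therefore have to use the structure of particular problem classes, and Theorem 4 shows that even a group as simple as the color permutations does not suffice.

These are worst-case results. Theorem 1 uses a weighted objective to keep the $x$-bits and tags in place, and we have not proved it for unit-cost packing or covering programs. It also remains open whether locks can be built that resist static symmetry-breaking inequalities, dominance arguments, or branching on orbits of general disjunctions.
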